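\documentclass[a4paper, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the subspace-angle bound]{Excitation of control-affine systems:\\ a short proof of the subspace-angle bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a control-affine mapping is fitted to noisy data, the error is governed by the smallest singular value of an input-data matrix. For $m+1$ inputs in $\R^m$, the last $m$ of which are linearly independent, Schmitz et al.\ bounded this value from below in terms of subspace angles. Their proof rests on an eigenvalue estimate for sums of semi-definite matrices, obtained through a Schur complement. In this paper, we derive the same bound from a one-line consequence of the Cauchy--Schwarz inequality. In particular, the inputs need not be ordered by length. Moreover, we supply a missing square in the hypothesis of a special case of the original theorem. Further, we show that the eigenvalue estimate, which is no longer needed, follows in the same way for nonzero summands of any rank.
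\end{abstract}

\maketitle

\section{Introduction}

A model identified from measurements is reliable only if the experiment has excited the system sufficiently. For linear systems, this requirement is classically expressed by a rank condition, namely persistency of excitation~\cite{willems}. In the presence of noise, one also needs to know how far the data matrix is from losing rank. This distance is its smallest singular value, the quantity maximized in E-optimal experimental design~\cite{pukelsheim}.

For control-affine systems, the question arises in the error analysis of Koopman surrogate models with flexible sampling~\cite{bold}. With this application in mind, Schmitz, Bold, Philipp, Rosenfelder, Eberhard, Ebel, and Worthmann~\cite[Theorem~3.6]{schmitz} proved a lower bound in terms of subspace angles for inputs $u_0,\dots,u_m\in\R^m$ such that $u_1,\dots,u_m$ are linearly independent. Their proof, the only one we know of, repeatedly estimates the smallest positive eigenvalue of a sum of two symmetric positive semi-definite (SPSD) matrices. Estimates of this type are due to Bradley and Greif~\cite[Theorem~4 and Lemma~5]{bradley} for complementary ranges and to Kaur and Lui~\cite[Theorem~3.1]{kaur} for positive definite sums. Since singular sums occur in~\cite{schmitz}, a separate lemma is proved there by forming a Schur complement, inverting a block factorization, and bounding the norm of the inverse. That lemma accounts for most of the work.

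In this article, we show that the lemma can be dispensed with. Instead of splitting a matrix into two semi-definite summands, we split a vector into two parts and expand its squared length. The subspace angle controls the cross term. This device is the strengthened Cauchy--Schwarz inequality, a standard tool in the analysis of multilevel methods, see~\cite{eijkhout} and also~\cite{aldaz}. From~\cite{schmitz}, we retain the division of the proof into two steps and the computation of the angle associated with~$u_0$. Our contribution is the observation that this one inequality settles both steps directly. The resulting proof needs no Schur complement, no estimate of an inverse, no separate treatment of singular matrices, and no ordering of the inputs.

In Section~\ref{sec:problem}, we recall the setting. Subsection~\ref{sec:main} contains the theorem and its complete proof. In Subsection~\ref{sec:sums}, which the proof does not use, we record a by-product that answers the question on summands of higher rank in~\cite[Remark~3.9]{schmitz}.

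\medskip
\textbf{Notation}: We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\one_n\in\R^n$ for the vector of ones, and $[m]$ for $\{1,\dots,m\}$. A subspace $X$ has orthogonal complement $X^\perp$ and orthogonal projection $P_X$. A matrix $A$ has range $\ran A$ and kernel $\ker A$. If $A$ is square, its smallest singular value satisfies $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|=\sigma_{\min}(A^\top)$. Empty products equal one.

\section{Motivation and problem formulation}\label{sec:problem}

Let $m\ge1$ and collect the inputs $u_0,\dots,u_m\in\R^m$ in the matrices
\[
U_m=\begin{bmatrix}u_1&\cdots&u_m\end{bmatrix},\qquad
U=\begin{bmatrix}u_0&U_m\end{bmatrix},\qquad
V=\begin{bmatrix}\one_{m+1}^\top\\ U\end{bmatrix}.
\]
Suppose that, at a fixed state $x$, we observe $y_j=g_0(x)+G(x)u_j+\varepsilon_j$ with $\|\varepsilon_j\|\le r_\varepsilon$ for $j=0,\dots,m$. If $V$ is invertible, then $[\,y_0\ \cdots\ y_m\,]V^{-1}$ recovers each entry of $[\,g_0(x)\ \ G(x)\,]$ up to an error of $r_\varepsilon\sqrt{m+1}/\sigma_{\min}(V)$, see~\cite[Proposition~2.1]{schmitz}. The task is therefore to bound $\sigma_{\min}(V)$ from below in terms of the geometry of the inputs.

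\section{On excitation and subspace angles}

In this section, we first prove the bound on $\sigma_{\min}(V)$ and then return to the eigenvalue estimate from which it was originally derived.

\subsection{A lower bound using subspace angles}\label{sec:main}

The angle between a nonzero vector $y\in\R^n$ and a subspace $X\subset\R^n$ is determined by
\[
\cos\theta(y,X)=\frac{\|P_Xy\|}{\|y\|}\in[0,1].
\]
As in~\cite{schmitz}, the input $u_0$ enters the bound through the function
\[
\Theta:\R^m\to[0,1],\qquad
\Theta(v)=1-\sqrt{1-\frac{(1-\one_m^\top v)^2}{(m+1)(1+\|v\|^2)}}.
\]

\begin{theorem}\label{t:main}
Assume that $U_m$ is invertible, and let $i_1,\dots,i_m$ be any enumeration of $[m]$. Put $S_s=\operatorname{span}\{u_{i_j}:j>s\}$ and
\[
\rho=\min_{j\in[m]}\|u_j\|,\qquad
\kappa=\rho^2\prod_{s=1}^{m-1}\bigl(1-\cos\theta(u_{i_s},S_s)\bigr).
\]
Then
\begin{equation}\label{e:main}
\sigma_{\min}^2(V)\ \ge\ \Theta(U_m^{-1}u_0)\cdot\min\{m+1,\,\kappa\}.
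\end{equation}
In particular, if $u_0=-U_m\one_m$, then $\sigma_{\min}^2(V)\ge\kappa$ holds whenever $\kappa\le m+1$, and hence whenever $\rho^2\le m+1$.
\end{theorem}

If the enumeration satisfies $\|u_{i_1}\|\ge\dots\ge\|u_{i_m}\|$, then $\rho=\|u_{i_m}\|$, and \eqref{e:main} is exactly the inequality of~\cite[Theorem~3.6]{schmitz}.

\begin{remark}[The special case]
In~\cite{schmitz}, the last assertion is printed with the hypothesis $\rho\le m+1$, in which a square is missing. Indeed, for $m=1$, $u_1=2$, and $u_0=-2$, we have $VV^\top=\operatorname{diag}(2,8)$ but $\kappa=4$. Since the first row of $V$ always forces $\sigma_{\min}^2(V)\le m+1$, the condition $\kappa\le m+1$ is necessary. Thus, Theorem~\ref{t:main} covers every instance in which the printed assertion is true.
\end{remark}

The only preparation required is the following well-known inequality, cf.~\cite{eijkhout}.

\begin{lemma}\label{l:cs}
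Let $X\subset\R^n$ be a subspace and $y\in\R^n\setminus\{0\}$. Then, for all $t\in\R$ and $x\in X$,
\[
\|ty+x\|^2\ \ge\ \bigl(1-\cos\theta(y,X)\bigr)\bigl(t^2\|y\|^2+\|x\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Expand the left-hand side. With $c=\cos\theta(y,X)$, the cross term satisfies
\[
2|\langle ty,x\rangle|=2|\langle tP_Xy,x\rangle|\le 2c\,\|ty\|\,\|x\|\le c\bigl(t^2\|y\|^2+\|x\|^2\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In the first step, we apply Lemma~\ref{l:cs} to the columns of $U_m$. Let $a\in\R^m$, and set $z_s=\sum_{j=s}^m a_{i_j}u_{i_j}$ and $\tau_s=1-\cos\theta(u_{i_s},S_s)$. Since $z_{s+1}\in S_s$, we have
\[
\|z_s\|^2\ge\tau_s\bigl(\rho^2a_{i_s}^2+\|z_{s+1}\|^2\bigr)\quad\text{for }s<m,
\qquad \|z_m\|^2\ge\rho^2a_{i_m}^2 .
\]
As $0\le\tau_s\le1$, downward induction gives $\|z_s\|^2\ge\rho^2\tau_s\cdots\tau_{m-1}\sum_{j=s}^m a_{i_j}^2$. For $s=1$, this reads $\|U_ma\|^2\ge\kappa\|a\|^2$. Hence $\sigma_{\min}^2(U_m^\top)=\sigma_{\min}^2(U_m)\ge\kappa$, so that
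\begin{equation}\label{e:U}
\|U^\top b\|^2\ \ge\ \|U_m^\top b\|^2\ \ge\ \kappa\|b\|^2\qquad\text{for all }b\in\R^m.
\end{equation}

In the second step, we apply the lemma to the rows of $V$. With $v=U_m^{-1}u_0$, the vector $w=\left[\begin{smallmatrix}1\\-v\end{smallmatrix}\right]$ spans $\ker U$. Thus, $\ran U^\top$ is the hyperplane with normal $w$, and Pythagoras' theorem gives
\[
\cos\theta(\one_{m+1},\ran U^\top)=\sqrt{1-\frac{\langle\one_{m+1},w\rangle^2}{(m+1)\|w\|^2}}=1-\Theta(v).
\]
By Lemma~\ref{l:cs} and~\eqref{e:U}, all $t\in\R$ and $b\in\R^m$ therefore satisfy
\[
\left\|V^\top\begin{bmatrix}t\\ b\end{bmatrix}\right\|^2
=\|t\one_{m+1}+U^\top b\|^2
\ \ge\ \Theta(v)\bigl((m+1)t^2+\kappa\|b\|^2\bigr).
\]
Minimizing over $t^2+\|b\|^2=1$ yields~\eqref{e:main}. The special case follows from $\Theta(-\one_m)=1$ and $\kappa\le\rho^2$.
\end{proof}

\begin{remark}[Choice of the enumeration]
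Ordering by length does not always give the best bound. Let $u_1=(3,0,0)^\top$, $u_2=(0,2,0)^\top$, and $u_3=\one_3$. The enumeration $1,2,3$ required in~\cite{schmitz} yields $\kappa=3(1-1/\sqrt2)(1-1/\sqrt3)\approx0.37$, whereas $3,1,2$ yields $\kappa=3(1-\sqrt{2/3})\approx0.55$.
\end{remark}

\subsection{Sums of semi-definite matrices}\label{sec:sums}

For a nonzero SPSD matrix $A$, let $\lambda_+(A)$ be its smallest positive eigenvalue. For subspaces $X,Y\subset\R^n$ with intersection $N$, the cosine $c_F(X,Y)$ of the Friedrichs angle is the least $c\ge0$ such that $|\langle x,y\rangle|\le c\|x\|\|y\|$ for all $x\in X\cap N^\perp$ and $y\in Y\cap N^\perp$.

\begin{proposition}\label{p:sums}
Any two nonzero SPSD matrices $A,B\in\R^{n\times n}$ satisfy
\[
\lambda_+(A+B)\ \ge\ \bigl(1-c_F(\ran A,\ran B)\bigr)\cdot\min\{\lambda_+(A),\lambda_+(B)\}.
\]
\end{proposition}

\begin{remark}
The choice $A=uu^\top$ with $u\notin\ran B$ is the nontrivial case of~\cite[Lemma~3.8]{schmitz}, so the proposition is the extension asked for in~\cite[Remark~3.9]{schmitz}. For positive definite sums, see~\cite{bradley,kaur}. The general statement can also be deduced from the known description of the spectrum of $P_X+P_Y$ by angles, see, e.g., \cite{knyazev}.
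\end{remark}

A direct proof of Proposition~\ref{p:sums} can be found in the Appendix.

\section{Conclusions}

We proved the subspace-angle bound of~\cite{schmitz} by applying one elementary inequality, first to the columns of the invertible matrix $U_m$ and then to the rows of $V$. The constants are unchanged, so the argument can replace the original one wherever the bound is used, in particular in the Koopman error analysis of~\cite[Section~4]{schmitz}. In addition, the enumeration of $u_1,\dots,u_m$ may now be chosen freely, which can improve the bound.

\section{Appendix}

It remains to verify the by-product stated in Subsection~\ref{sec:sums}.

\begin{proof}[Proof of Proposition~\ref{p:sums}]
Put $X=\ran A$, $Y=\ran B$, $N=X\cap Y$, and $c=c_F(X,Y)\le1$. Let $z$ be a unit eigenvector of $A+B$ for the eigenvalue $\lambda_+(A+B)$. Then $z\in X+Y$, so we may write $z=x+y$ with $x\in X\cap N^\perp$ and $y\in Y$. Since $|\langle x,y\rangle|=|\langle x,y-P_Ny\rangle|\le c\|x\|\|y\|$, expanding $\|x+y\|^2$ as in Lemma~\ref{l:cs} gives
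\[
(1-c)\bigl(\|x\|^2+\|y\|^2\bigr)\le1.
\]
On the other hand, the Cauchy--Schwarz inequality yields
\[
1=\bigl(\langle P_Xz,x\rangle+\langle P_Yz,y\rangle\bigr)^2
\le\bigl(\|P_Xz\|^2+\|P_Yz\|^2\bigr)\bigl(\|x\|^2+\|y\|^2\bigr).
\]
Hence $\|P_Xz\|^2+\|P_Yz\|^2\ge1-c$. The claim now follows from
\[
\lambda_+(A+B)=z^\top Az+z^\top Bz\ \ge\ \lambda_+(A)\|P_Xz\|^2+\lambda_+(B)\|P_Yz\|^2.\qedhere
\]
\end{proof}

\end{document}
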